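# Compression and Adaptivity Together Break Linear Speedup: The Exact Rate of FedCAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCAMS (Wang, Lin and Chen, 2022) combines error-feedback compression on $m$ clients with an AMSGrad server. Its guarantee matches the uncompressed rate, but it needs a compression dissimilarity assumption and contains a term $d/T$, where $d$ is the dimension and $T$ the number of rounds. We determine how far these two restrictions can be relaxed. Without the assumption, for blockwise Top-$k$ or scaled sign compression, one local step and a small constant stabilizer, the optimally tuned worst-case squared gradient norm is
$$\Theta\Big(\frac1{\sqrt{mT}}+\frac1{T^{2/3}}+\frac{\sqrt{\min\{d,T\}}}{T}\Big).$$
For $d\ge T$ there is thus no speedup from more clients, even with i.i.d. data, although compression alone and adaptivity alone both allow linear speedup in every dimension. With the assumption, we remove the dimension from the guarantee and show that the dissimilarity constant must remain in the leading term.

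## 1. Introduction

A main reason to train on many clients is *linear speedup*: averaging $m$ updates improves the nonconvex rate from $1/\sqrt T$ to $1/\sqrt{mT}$. Practical systems also compress the updates and feed them to an adaptive server optimizer. Wang et al. (2022) proposed FedAMS, which has a max-stabilized AMSGrad server, and FedCAMS, which adds error-feedback compression. They obtained the same leading rate for both.

Their Theorem 4.18 has two restrictions. First, its Assumption 4.17 requires compression to commute approximately with averaging, up to a constant $\gamma$. Second, the bound contains a term of order $d/T$. This term is large in typical training: their ResNet-18 has about $10^7$ parameters and is trained for 500 rounds.

We show that either restriction can be removed, but not both. Our contributions are as follows.

- **A lower bound.** With standard blockwise compressors and i.i.d. clients, FedCAMS can keep $\|\nabla f\|^2=\Omega(\sqrt{\min\{d,T\}}/T)$ in every round. This holds for arbitrarily many clients and every nonincreasing learning rate schedule.
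- **The exact rate.** We prove a matching upper bound. Linear speedup holds exactly when $T=\Omega(m^3+md)$. The best earlier analysis we know without a dissimilarity assumption needs $T=\Omega(m^3+md^2)$.
- **The role of dissimilarity.** Under the assumptions of Wang et al., we prove a guarantee with no dependence on $d$. Its leading term is proportional to $1+\gamma$, and this factor is necessary.

With one local step, the rates compare as follows.

| Method | Squared gradient norm |
|---|---|
| Adaptivity only (FedAMS) | $O((mT)^{-1/2}+T^{-1})$ |
| Compression only | $O((mT)^{-1/2}+T^{-2/3})$ |
| Both, blockwise compressor, $d\ge T$ | $\Theta(T^{-1/2})$ for every $m$ |
| Both, under dissimilarity $\gamma$ | $O((1+\gamma)(mT)^{-1/2}+(1+\gamma)^2T^{-1})$ |

**Notation:** Squares, roots, maxima and quotients of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. A client quantity written without its index $i$ is the average over clients. We write $\mathrm{clip}_s$ for projection onto $[-s,s]$.

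## 2. Related Work

**Adaptive Gradient Methods:** AMSGrad is due to Reddi et al. (2018), and adaptive federated servers to Reddi et al. (2021). Nonconvex analyses such as Zhou et al. (2018) telescope the changes of the learning rates one coordinate at a time, which produces the term $d/T$.

**Error Feedback:** Virtual-iterate analyses go back to Stich et al. (2018) and Karimireddy et al. (2019). A term $T^{-2/3}$ is familiar from distributed upper bounds (Stich, 2020). Zheng et al. (2019) studied blockwise scaled sign and rescaled the residual when a scalar step size changes. Tang et al. (2021) argued informally that Adam conflicts with error feedback because this rescaling is unavailable. Our lower bound quantifies that conflict.

**Compressed Adaptive Methods:** The closest results are upper bounds. Li, Karimi and Li (2022) avoid a dissimilarity assumption, Li and Li (2022) use a variant of it, and Modoranu et al. (2024) treat one machine and implement Top-$k$ in fixed-size blocks. All three AMSGrad bounds contain $d/T$.

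**Lower Bounds:** Huang et al. (2022) and Tyurin (2025) bound broad classes of compressed methods. Berg Thomsen et al. (2025, 2026) analyze nonadaptive error feedback tightly. These works do not isolate the effect of an adaptive server. Our hard function adapts the plateau construction of Drori and Shamir (2020), and location-dependent noise is used by Arjevani et al. (2023). In the construction of Drori and Shamir, noise pushes the iterates onto the plateaus, so averaging weakens the push. In ours, the push survives averaging.

## 3. Proposed Construction

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_\xi F_i(x,\xi)$. All clients participate in every round and draw independent samples.

### 3.1 FedCAMS in Gradient Units

In round $t$, client $i$ takes $K$ SGD steps of size $\eta_l$ from $x_t$. Let $g_t^i$ be the average of its $K$ stochastic gradients. After dividing model differences by $-\eta_lK$, FedCAMS with max stabilization reads
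$$
\begin{aligned}
&\hat g_t^i=\mathcal C(g_t^i+e_t^i), && e_{t+1}^i=g_t^i+e_t^i-\hat g_t^i,\\
&M_t=\beta_1M_{t-1}+(1-\beta_1)\hat g_t, && v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2,\\
&\hat v_t=\max(\hat v_{t-1},v_t), && x_{t+1}=x_t-\eta_tM_t/\sqrt{\hat v_t}.
\end{aligned}\tag{1}
$$
Here $x_1=e_1^i=M_0=v_0=0$ and every entry of $\hat v_0$ is $\tau^2$. The *floor* is $\tau=\sqrt\epsilon/(\eta_lK)$, where $\epsilon$ is the stabilizer of Wang et al. We fix $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$.

FedAMS is the case $\mathcal C=\mathrm{Id}$. We call the server *frozen* if $\hat v_t$ is held at $\tau^2$, which gives momentum SGD with error feedback.

### 3.2 Blockwise Compressors

A *blockwise compressor* splits $\mathbb R^d$ into blocks of a fixed size $b$ and applies one of two maps to every block:

- Top-$k$, with $1\le k<b$;
- scaled sign, $x\mapsto\|x\|_1\,\mathrm{sign}(x)/b$, with $b$ even.

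We set $\mathrm{sign}(0)=-1$. Only Theorem 4.11 uses this convention.

Both maps are positively homogeneous, and for each there are orthogonal vectors $\mathbf c,\mathbf r\in\mathbb R^b$ with
$$\mathcal C(\pm\mathbf c+\lambda\mathbf r)=\pm\mathbf c\quad(|\lambda|<2),\qquad \mathcal C(\lambda\mathbf r)=\lambda\mathbf r\quad(\lambda\in\mathbb R).\tag{2}$$
For Top-$k$, let $\mathbf c$ equal 2 on the first $k$ coordinates and 0 elsewhere, and let $\mathbf r$ be the next basis vector. For scaled sign, let $\mathbf c=(2,\dots,2)$ and $\mathbf r=(1,-1,\dots,1,-1)$. Put $\bar{\mathbf r}=\mathbf r/\|\mathbf r\|$.

### 3.3 Pulses and Plateaus

Define
$$\tau_0=\frac1{36}\sqrt{\frac{1-\beta_2}{b}},\qquad \nu=\frac{2\tau}{\sqrt{1-\beta_2}},\qquad \theta=\frac{1-\beta_1}{2\sqrt{1-\beta_2}}\Big(1-\frac1{\sqrt{1+\beta_2}}\Big).$$

**Pulses:** Compressing zero-mean noise can give a message with mean $-\nu$ in some coordinate. Error feedback repays this with $+\nu$ one round later. A frozen server with constant step size cancels the two messages. An adaptive server divides the repayment by a larger denominator, so the coordinate stays displaced by $2\theta\eta$. For $(\beta_1,\beta_2)=(0.9,0.99)$ this is about $0.29\eta$, however large $m$ is. We repeat the effect in a fresh block each time.

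**Plateaus:** Fix $N\in[T]$ and $\eta_1\ge\dots\ge\eta_T>0$. Let $P=\lceil T/N\rceil$ and $t_j=1+(j-1)P$. The index $j$ ranges over the at most $N$ values with $t_j\le T$. Set
$$\ell_j=\theta\eta_{t_j},\qquad H_j=\frac{\ell_j}{12}\min\Big\{\ell_j,\frac1{\sqrt N}\Big\},\qquad \delta^2=\min\Big\{\tau^2,\frac{\theta\tau\sqrt N}{48T}\Big\}.$$
Let $z_j$ be distinct coordinates of $x$. Let $y$ be the component of $x$ along a unit vector supported on other coordinates. The hard function is
$$f_0(x)=\Phi(U(x)),\qquad U(x)=-\delta y+\sum_jH_j\,\psi(z_j/\ell_j).\tag{3}$$
Here $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by constants outside. The function $\Phi$ is given by $\Phi(0)=0$ and $\Phi'(u)=\min\{1,\max\{0,2+4u\}\}$.

The algorithm descends along $y$, while pulse $j$ lifts it onto a plateau of height $H_j$. The plateaus offset nearly all of the descent.

## 4. Convergence Analysis

We use the assumptions of Wang et al., except that no bound on client heterogeneity is needed. Let $f(x_1)-\inf f\le\Delta_f$.

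**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Gradient).** $\|\nabla F_i(x,\xi)\|\le G$ for all $i,x,\xi$.

**Assumption 4.3 (Bounded Variance).** Stochastic gradients are unbiased, with variance at most $\sigma_l^2$.

**Assumption 4.4 (Biased Compressor).** For some $q<1$ and all $x$, $\|\mathcal C(x)-x\|\le q\|x\|$.

Blockwise Top-$k$ satisfies this with $q^2=1-k/b$, and blockwise scaled sign with $q^2=1-1/b$. The next assumption is used only where stated.

**Assumption 4.5 (Compression Dissimilarity).** Almost surely, $\|\mathcal C(g_t+e_t)-\hat g_t\|\le\gamma\|g_t\|$ in every round.

### 4.1 Upper Bounds for FedAMS and FedCAMS

Let $\kappa\ge1$ be any number such that $\sqrt{\hat v_t}\le\kappa\tau$ entrywise, almost surely, in all rounds. The choice $\kappa=\max\{1,2G/((1-q)\tau)\}$ always works. Put $\sigma^2=\sigma_l^2/(Km)$ and $\omega=\eta_l(K-1)LG$.

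**Theorem 4.6.** *Under Assumptions 4.1–4.4, there is a constant learning rate for which $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2$ is*

*(a) $O\big(\sigma/\sqrt T+T^{-2/3}+\sqrt{\min\{d,T\}}/T+\omega^2\big)$ in general;*

*(b) $O\big((1+\gamma)\sigma/\sqrt T+(1+\gamma)^2/T+\omega^2\big)$ under Assumption 4.5;*

*(c) $O\big(\sigma/\sqrt T+T^{-2/3}+\omega^2\big)$ if the server is frozen, or if $\mathcal C$ is Top-$k$ on the whole vector with $q^2=1-k/d$.*

*The hidden constants depend only on $L,G,\Delta_f,q,\beta_1,\kappa$.*

**Remark 4.7.** Part (b) covers FedAMS with $q=\gamma=0$. For $\eta_l=O(1/(K\sqrt T))$ and $T\ge Km$, it gives the rate $O(1/\sqrt{TKm})$ with constants free of $d$. Wang et al. keep $\epsilon$ fixed under this scaling, so $\tau$ grows with $T$ and the server is frozen once $T$ is large. Our results also cover a fixed floor, where the server does adapt.

### 4.2 Lower Bounds for FedCAMS

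From now on $K=1$. A *unit instance* satisfies Assumptions 4.1–4.3 with $L=G=\sigma_l=\Delta_f=1$. For blockwise compressors, $d$ is a multiple of $b$.

**Theorem 4.8.** *Let $\mathcal C$ be blockwise, $0<\tau\le\tau_0$, $d\ge3b$ and $N=\min\{T,d/b-2\}$. For every $m$ and every positive nonincreasing schedule, there is a unit instance with i.i.d. clients on which*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\min\Big\{\tau^2,\frac{\theta\tau\sqrt N}{48T}\Big\}$$
*with probability at least $1-8e^{-c_0m}$. The constant $c_0>0$ depends only on $\beta_1,\beta_2$.*

For constant learning rates, define the tuned worst-case error
$$\mathcal R(T,m,d)=\inf_{\eta>0}\ \sup_{\text{unit instances}}\ \min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2.$$

**Theorem 4.9.** *Fix $\beta_1,\beta_2$, a blockwise compressor and $\tau\in(0,\tau_0]$. For all $m\ge1$, $d\ge5b$ and $T\ge T_0$,*
$$\mathcal R(T,m,d)=\Theta\Big(\frac1{\sqrt{mT}}+\frac1{T^{2/3}}+\frac{\sqrt{\min\{d,T\}}}T\Big).$$
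*The constants and $T_0$ depend only on the fixed parameters. The lower bound uses only i.i.d. clients.*

**Remark 4.10.** As $m\to\infty$, linear speedup therefore holds if and only if $T=\Omega(m^3+md)$. By Theorem 4.6(c), whole-vector Top-$k$ with the same compression ratio needs only $T=\Omega(m^3)$. So $q$ alone does not determine the rate.

Theorem 1 of Li, Karimi and Li (2022), stated for the denominator $\sqrt{\hat v_t+\epsilon}$, also divides the noise part of its $\eta^2$ term by $m$. Our $T^{-2/3}$ lower bound shows that the analogous statement is false for (1). The comparison in Section 1 does not use that factor.

**Theorem 4.11.** *Let $\mathcal C$ be blockwise scaled sign, $1\le\gamma\le\sqrt m$, $T\ge m$, $d\ge b(T+m+2)$ and $\tau=\tau_0\gamma/\sqrt m$. For every positive nonincreasing schedule, there is a unit instance that satisfies Assumption 4.5, admits $\kappa=1/(2\tau_0)$, and almost surely has*
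$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\tau_0\min\Big\{\tau_0,\frac{\theta}{48}\Big\}\frac{\gamma}{\sqrt{mT}}.$$

Theorem 4.6(b) depends on the floor only through $\kappa$, so its leading term cannot be improved. For a frozen server, by contrast, the leading term has no factor $\gamma$.

The instances above use noise whose distribution changes quickly with $x$. For general compressors, the obstruction needs no noise.

**Theorem 4.12.** *Let $m$ be even, $d=T+2$ and $0<\tau\le\sqrt{1-\beta_2}/36$. There is a compressor with $q=1/2$ such that, for every positive nonincreasing schedule, some unit instance with exact gradients has*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\min\Big\{\tau^2,\frac{\theta\tau}{48\sqrt T}\Big\}.$$

## 5. Conclusions and Future Work

Error feedback returns each residual later, when an adaptive server may weight it differently. In high dimension, the mismatches act like noise that averaging cannot reduce. We determined the resulting rate of FedCAMS in $T$, $m$ and $d$, and showed that a dimension-free guarantee of linear speedup needs more than Assumptions 4.1–4.4.

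Our lower bounds use one local step, full participation and a floor low enough for the server to adapt. The sharp dependence on $K$, $q$ and $\tau$, and the case of partial participation, are not settled here.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Berg Thomsen, Taylor, Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
- Berg Thomsen, Taylor, Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- Drori, Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- Karimireddy, Rebjock, Stich, Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
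- Koloskova, McKenna, Charles, Rush, McMahan. Gradient descent with linearly correlated noise. NeurIPS, 2023.
- Li, Karimi, Li. On distributed adaptive optimization with gradient compression. ICLR, 2022.
- Li, Li. Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292, 2022.
- Modoranu et al. MicroAdam: Accurate adaptive optimization with low space overhead and provable convergence. NeurIPS, 2024.
- Reddi, Kale, Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- Reddi et al. Adaptive federated optimization. ICLR, 2021.
- Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
- Stich, Cordonnier, Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- Tang et al. 1-bit Adam: Communication efficient large-scale training with Adam's convergence speed. ICML, 2021.
- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
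- Wang, Lin, Chen. Communication-efficient adaptive federated learning. ICML, 2022.
- Zheng, Huang, Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. NeurIPS, 2019.
- Zhou, Chen, Cao, Yang, Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

## Appendix A. Proof of Theorem 4.6

**Notation and basic bounds.** Let $a=\eta/\tau$, $A_t=\eta\,\mathrm{diag}(\hat v_t)^{-1/2}$ and $D_t=A_{t-1}-A_t$. Then
$$\frac a\kappa I\preceq A_t\preceq aI,\qquad D_t\succeq0,\qquad \sum_tD_t\preceq aI.$$
Assume $aL\le1/(6\kappa)$. Write $\mathbb E_t$ for expectation given the rounds before $t$, and let $h_t=\nabla f(x_t)$.

Local gradients are evaluated within distance $\eta_l(K-1)G$ of $x_t$. Hence $g_t=h_t+\zeta_t+\omega_t$, where $\|\omega_t\|\le\omega$ and the averaged sampling noise satisfies $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$.

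Put $\beta'=\beta_1/(1-\beta_1)$, $p_t=e_t+\beta'M_{t-1}$ and $w_t=g_t+p_t$. Since
$$g_t+e_t-e_{t+1}=\hat g_t=M_t+\beta'(M_t-M_{t-1}),$$
we have
$$M_t+p_{t+1}=w_t.\tag{4}$$
Induction gives $\|e_t^i\|\le qG/(1-q)$. Thus $\|g_t^i+e_t^i\|\le G/(1-q)$ and $\|\hat g_t\|,\|M_t\|\le2G/(1-q)$. This justifies the general choice of $\kappa$, and gives
$$\|p_t\|,\|w_t\|\le W:=\frac{2G}{(1-q)(1-\beta_1)}.$$
With sums over $t\le T$, define
$$S=\sum_t\mathbb E\|h_t\|^2,\qquad R=\sum_t\mathbb E\|p_t\|^2,\qquad Q=\frac1a\sum_t\mathbb E\langle w_t,D_tw_t\rangle.$$

**A filtered virtual sequence.** The usual virtual iterate $x_t-A_{t-1}p_t$, of the kind used by Wang et al., is perturbed by $D_tw_t$ in each round. We store these perturbations and release them slowly, a device related to the restarted virtual iterates of Koloskova et al. (2023). Let
$$u_1=0,\qquad u_{t+1}=(1-aL)u_t+D_tw_t,\qquad \tilde x_t=x_t-A_{t-1}p_t-u_t.$$
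By (4),
$$\tilde x_{t+1}=x_t-A_tw_t-u_{t+1}=\tilde x_t-A_{t-1}g_t+aLu_t.\tag{5}$$
In coordinate $j$, Cauchy–Schwarz gives
$$u_{t,j}^2\le\Big(\sum_{s<t}D_{s,jj}\Big)\sum_{s<t}(1-aL)^{2(t-1-s)}D_{s,jj}w_{s,j}^2.$$
The first factor is at most $a$. Summing over $j$ and $t$ yields a bound free of $d$:
$$\sum_t\mathbb E\|u_t\|^2\le aQ/L.\tag{6}$$

**Descent.** Let $B_t=aL\|p_t\|+L\|u_t\|+\omega$. The quantities $B_t$, $\tilde x_t$ and $A_{t-1}$ are determined before round $t$. We have $\|\nabla f(\tilde x_t)-h_t\|\le B_t$. By (5), the step $\tilde x_{t+1}-\tilde x_t$ differs from $-A_{t-1}(h_t+\zeta_t)$ by a vector of norm at most $aB_t$. Smoothness therefore gives
$$
\begin{aligned}
\mathbb E_tf(\tilde x_{t+1})-f(\tilde x_t)&\le-\frac a\kappa\|h_t\|^2+2aB_t\|h_t\|+aB_t^2+\frac{3La^2}2\big(\|h_t\|^2+\sigma^2+B_t^2\big)\\
&\le-\frac a{2\kappa}\|h_t\|^2+6\kappa aB_t^2+\frac{3La^2\sigma^2}2.
\end{aligned}
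$$
The second line uses $2B_t\|h_t\|\le\|h_t\|^2/(4\kappa)+4\kappa B_t^2$ and $aL\le1/(6\kappa)$. Summing, and using $\tilde x_1=x_1$ and (6), we obtain
$$S\le\frac{2\kappa\Delta_f}a+3\kappa aL\sigma^2T+36\kappa^2\big(a^2L^2R+aLQ+T\omega^2\big).\tag{7}$$
Below, $a_0>0$ is a small enough constant depending on $L,q,\beta_1,\kappa$.

**Part (a).** Clearly $R\le TW^2$. Also $\sum_t\|D_t\|\le a\min\{d,T\}$, because $\|D_t\|\le a$ and $\sum_t\mathrm{tr}\,D_t\le ad$. Hence $Q\le W^2\min\{d,T\}$, and
$$\frac ST=O\Big(\frac1{aT}+a\sigma^2+a^2+\frac{a\min\{d,T\}}T+\omega^2\Big).$$
Choose $a=\min\{a_0,\ (\sigma\sqrt T)^{-1},\ T^{-1/3},\ \min\{d,T\}^{-1/2}\}$.

**Part (b).** As observed by Wang et al., Assumptions 4.4 and 4.5 and the triangle inequality give
$$\|e_{t+1}\|\le q\|e_t\|+(q+\gamma)\|g_t\|.$$
Write $|g|=(\sum_{t\le T}\|g_t\|^2)^{1/2}$, and likewise for other sequences, with $e$ summed up to $T+1$. Young's convolution inequality gives $|e|\le\frac{q+\gamma}{1-q}|g|$ and $|M|\le|\hat g|\le|g|+2|e|$. Consequently
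$$|p|,|w|\le\Lambda|g|,\qquad\Lambda=\frac{2(1+\gamma)}{(1-q)(1-\beta_1)}.$$
Thus $R,Q\le3\Lambda^2(S+T\sigma^2+T\omega^2)$. If $a\le a_0/(1+\gamma)^2$, the coefficient of $S$ on the right of (7) is at most $1/2$, so
$$S/T=O\big(1/(aT)+a(1+\gamma)^2\sigma^2+\omega^2\big).$$
Choose $a=\min\{a_0(1+\gamma)^{-2},\ ((1+\gamma)\sigma\sqrt T)^{-1}\}$.

**Part (c).** A frozen server has $Q=0$.

For whole-vector Top-$k$, each discarded entry is at most the $k$-th largest in magnitude, so $\|e_t\|_\infty\le G/((1-q)\sqrt k)$. Let $M_t'$ be the momentum sequence formed from $g_t$ in place of $\hat g_t$, and split
$$w_t=\big(g_t+\beta'M'_{t-1}\big)+\big(e_t+\beta'(M_{t-1}-M'_{t-1})\big).$$
The first sequence has $|\cdot|$-norm at most $|g|/(1-\beta_1)$. The second has entries at most $W/\sqrt k$, since $M-M'$ is the momentum sequence of $e_t-e_{t+1}$. Therefore
$$Q\le\frac{6(S+T\sigma^2+T\omega^2)}{(1-\beta_1)^2}+\frac{2W^2d}k,\qquad\text{where }\frac dk=\frac1{1-q^2}.$$
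In both cases, (7) with $R\le TW^2$ and $a\le a_0$ gives $S/T=O(1/(aT)+a\sigma^2+a^2+\omega^2)$. Choose $a=\min\{a_0,(\sigma\sqrt T)^{-1},T^{-1/3}\}$. ∎

## Appendix B. Proofs in Section 4.2

We specify the noise round by round. Lemma C.3 realizes it by fixed sample losses, at the cost of one *clock block*.

### B.1 Proof of Theorem 4.8

**The instance.** Use one clock block, one block with $y=\langle\bar{\mathbf r},x\rangle$, and one block for each $j$. Let $z_j$ be a coordinate of block $j$ at which $\mathbf r$ equals 1, and let $c_*\in\{0,2\}$ be the entry of $\mathbf c$ there. Every client has the loss (3) plus the clock term.

In round $t_j$, each client's noise is supported on block $j$ and equals $3\nu\xi$, where
$$\xi\text{ is uniform on }\{\mathbf c+\mathbf r,\ -\mathbf c,\ -\mathbf r\}.\tag{8}$$
There is no other noise. This noise has mean zero and norm at most $9\nu\sqrt b\le1/2$. By Lemmas C.2 and C.3, we have a unit instance. By (2), the gradient in the $y$ block is transmitted exactly.

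**One pulse.** Let $n_1,n_2,n_3$ count the three outcomes in round $t_j$. Suppose the true gradient vanishes on block $j$. By (2), the three kinds of client send $3\nu\mathbf c$, $-3\nu\mathbf c$ and $-3\nu\mathbf r$. Only the first kind keeps a residual, namely $3\nu\mathbf r$, and sends it exactly in the next round. The averaged messages in coordinate $z_j$ are then
$$\alpha_1=\frac{3\nu}m\big((n_1-n_2)c_*-n_3\big),\qquad\alpha_2=\frac{3\nu n_1}m,$$
followed by zeros. Call $j$ *good* if these two numbers satisfy $\Xi(\alpha_1,\alpha_2)\ge\theta$, with $\Xi$ as in Lemma C.1. Goodness depends only on the samples of round $t_j$.

For good $j$, the gradient on block $j$ does vanish in every round. Up to round $t_j$ the block is at zero, where $\psi'=0$. If the gradient vanishes in all rounds before some $t>t_j$, then Lemma C.1 gives $z_j\ge\ell_j$ at $x_t$, where again $\psi'=0$. By induction, every good index is *raised* in the sense of Lemma C.2.

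**Most pulses are good.** By Lemma C.1 there is $\iota=\iota(\beta_1,\beta_2)>0$ such that $j$ is good whenever $|\alpha_1+\nu|\le\iota\nu$ and $|\alpha_2-\nu|\le\iota\nu$. The numbers $\alpha_1,\alpha_2$ have means $-\nu,\nu$, and each averages $m$ independent variables in $[-6\nu,6\nu]$. By Hoeffding's inequality, $j$ is bad with probability at most $\varrho=4e^{-\iota^2m/72}$, independently across $j$.

More than half of the first $J$ indices are bad with probability at most $(2\sqrt\varrho)^J$. If $2\sqrt\varrho\le1/2$, the sum over $J\ge1$ is at most $4\sqrt\varrho=8e^{-\iota^2m/144}$. Otherwise that bound exceeds 1 and holds trivially. Lemma C.2 finishes the proof, with $c_0=\iota^2/144$. ∎

### B.2 Proof of Theorem 4.9

The upper bound is Theorem 4.6(a) with $\omega=0$ and $\sigma^2=1/m$.

For the lower bound, we first prove $\mathcal R=\Omega(1/(\mu T))$ in two cases:

- **Case I:** $\mu=T^{-1/3}$, for any $m$.
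- **Case II:** $\mu=\sqrt{m/T}$, for $m\le T^{1/3}$.

In both, $T^{-1/2}\le\mu\le T^{-1/3}$. Let $a=\eta/\tau$ and $\bar a=2\pi/(1-\beta_1)$. In all the instances below, message entries have magnitude at most $\tau$, so $x_{t+1}=x_t-aM_t$. One-dimensional instances use $y=\langle\bar{\mathbf r},x\rangle$ in one block, where compression is exact.

**Small steps, $a\le\mu$.** Take $f=\Phi(-sy)$ with $s^2=1/(4\mu T)$ and no noise. For large $T$ we have $s\le\tau$. Then $sy_t\le as^2T\le1/4$, so $\|\nabla f(x_t)\|^2=s^2$ throughout.

**Large steps, $a\ge\bar a$.** A constant derivative $-\tau$ produces iterates with $y_{t+1}-y_t=a\tau(1-\beta_1^t)\ge2\pi\tau$. Choose $s_t\in[\tau,2\tau]$ so that $(y_{t+1}-y_t)/(2\pi s_t)$ is an integer. For every $t\ge1$, set
$$f(y)=-\tau s_t\sin\big((y-y_t)/s_t\big)\quad\text{on }[y_t,y_{t+1}],$$
and set $f(y)=-\tau^2\sin(y/\tau)$ for $y<0$. This is a noiseless unit instance with derivative $-\tau$ at every iterate.

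It remains to treat $\mu<a<\bar a$. Put $\lambda=\mu/a<1$.

**Intermediate steps in Case I.** On one block, let $z=\langle\mathbf r,x\rangle/\|\mathbf r\|^2$. Take the $\lambda$-smooth convex loss with gradient $h\mathbf r$, where $h=\mathrm{clip}_{\tau/4}(\lambda z)$. In odd rounds add the noise $\frac\tau2\xi$, with $\xi$ as in (8).

By (2), in an odd round the three kinds of client send $\frac\tau2\mathbf c$, $-\frac\tau2\mathbf c$ and $(h_t-\frac\tau2)\mathbf r$. All residuals are multiples of $\mathbf r$ and are cleared in the next round. All message entries have magnitude at most $\tau$. Since $\mathbf c\perp\mathbf r$, for odd $t$ we have
$$z_{t+1}-(1+\beta_1)z_t+\beta_1z_{t-1}=a(1-\beta_1)\frac{n_3}m\Big(\frac\tau2-h_t\Big),$$
where $z_0=z_1=0$. The right side is at least $a(1-\beta_1)\tau n_3/(4m)$. So one of $|h_{t-1}|,|h_t|,|h_{t+1}|$ is at least $\mu(1-\beta_1)\tau n_3/(16m)$. As $\mathbb E(n_3/m)^2\ge1/9$,
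$$\mathbb E\big[h_{t-1}^2+h_t^2+h_{t+1}^2\big]\ge\big(\mu(1-\beta_1)\tau/48\big)^2.\tag{9}$$

Run four copies on separate blocks, delayed by 0, 1, 2 and 3 rounds, and add the clock block. Since $\tau\sqrt b\le1/36$, this is a unit instance. For $t\ge2$, the expected squared gradient is at least $\sum_{s=t-3}^t\mathbb Eh_s^2$, with $h_s=0$ for $s\le1$. This sum contains a triple of the form (9). At $t=1$, the clock contributes $\tau^2$. The error is therefore $\Omega(\mu^2)=\Omega(1/(\mu T))$.

**Intermediate steps in Case II.** This is a standard variance calculation. Let $s^2=\mu/(m\bar a)$ and $f'(y)=\mathrm{clip}_{\tau/2}(\lambda y+s)$. Add independent symmetric noise $\pm\tau/2$ along $\bar{\mathbf r}$. For large $T$ we have $s\le\tau/4$, and the initial gap is $s^2/(2\lambda)\le1$.

First omit the clipping. Then $h_t=\lambda y_t+s$ satisfies
$$h_{t+1}-h_t=\beta_1(h_t-h_{t-1})-\mu(1-\beta_1)(h_t+\zeta_t),\qquad h_0=h_1=s,$$
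where $\zeta_t$ has variance $\tau^2/(4m)$. The characteristic polynomial is $(\rho-1)(\rho-\beta_1)+\mu(1-\beta_1)\rho$. For $\mu<(1-\beta_1)/4$, it is nonnegative at $\beta_1$, negative at $1-2\mu$ and positive at 1. Its roots thus satisfy
$$0\le\rho_2<1-2\mu<\rho_1<1,\qquad(1-\rho_1)(1-\rho_2)=\mu(1-\beta_1).$$
Solving the recursion gives
$$h_t=s-\sum_{k=0}^{t-2}I_k(s+\zeta_{t-1-k}),\qquad I_k=\mu(1-\beta_1)\sum_{j=0}^k\rho_1^j\rho_2^{k-j}.$$
Here $\sum_{k\ge0}I_k=1$ and $\mu(1-\beta_1)(1-2\mu)^k\le I_k\le1-\rho_1\le2\mu$.

If $t-1\le1/(4\mu)$, then $\mathbb Eh_t\ge s/2$. Otherwise, at least $1/(4\mu)$ of the weights are at least $\mu(1-\beta_1)/2$, so $\mathrm{Var}(h_t)\ge\tau^2(1-\beta_1)^2\mu/(64m)$. In either case, $\mathbb Eh_t^2=\Omega(\mu/m)=\Omega(1/\sqrt{mT})$.

We have $0\le\mathbb Eh_t\le\tau/4$ and $\sum_kI_k^2\le2\mu$. By Hoeffding's inequality, some $|h_t|$ with $t\le T$ exceeds $\tau/2$ with probability at most $2Te^{-\sqrt{mT}/16}$. Outside this event the clipped and unclipped processes agree, and $|h_t|\le1$ always. Clipping therefore lowers the bound by only $o(1/\sqrt{mT})$, uniformly in $m$.

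**Combining the bounds.** Case I gives $\mathcal R=\Omega(T^{-2/3})$. It also gives $\Omega((mT)^{-1/2})$ when $m>T^{1/3}$, and Case II gives this for the other $m$.

Choose a constant $m_0$ with $8e^{-c_0m_0}\le1/2$. For $m\ge m_0$, Theorem 4.8 gives the third term, since $N\ge\min\{d,T\}/(2b)$. For $m<m_0$, the third term is at most $\sqrt{m_0}$ times the first. ∎

### B.3 Proof of Theorem 4.11

Use (3) with $N=T$, a clock block, a $y$ block and $T$ pulse blocks. In round $j$, each client's noise on block $j$ is $\pm2\nu(\mathbf 1,\mathbf 0)$, with a uniform sign and two halves of length $b/2$. Let $z_j$ be a coordinate of the second half.

The client sends $\nu(\pm\mathbf 1,-\mathbf 1)$. Its residual $\nu(\pm\mathbf 1,\mathbf 1)$ is sent exactly in the next round. So $z_j$ receives exactly $(-\nu,\nu)$. By the induction in B.1, every index is raised and the gradient on the pulse blocks always vanishes.

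Add $m$ blocks on which the loss does not depend. In every round, client $i$ has symmetric noise $\pm\bar{\mathbf r}/2$ on the $i$-th of them. This noise is transmitted exactly and forces $\|g_t\|\ge1/(2\sqrt m)$. The total noise has norm at most $1/2+\nu\sqrt{2b}<0.6$, so we have a unit instance.

Compression commutes with averaging on all blocks except the at most two active pulse blocks. On those, each client's input has total norm at most $\nu\sqrt{3b}$, and scaled sign does not increase norms. Hence
$$\|\mathcal C(g_t+e_t)-\hat g_t\|\le4\nu\sqrt b=\frac{2\gamma}{9\sqrt m}\le\gamma\|g_t\|.$$
Every entry of $\hat g_t$ has magnitude at most $\max\{\nu,1/(2m)\}\le\tau/(2\tau_0)$, which gives the stated $\kappa$. Finally, Lemma C.2 bounds the squared gradient below by $\tau\min\{\tau,\theta/(48\sqrt T)\}$, and $\tau\ge\tau_0/\sqrt T$. ∎

### B.4 Proof of Theorem 4.12

Use coordinates $y,z_0,z_1,\dots,z_T$, and take (3) with $N=T$. Give half of the clients the loss $f_0+2\nu z_0$ and the other half $f_0-2\nu z_0$. This is a unit instance with $f=f_0$.

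For a vector $w$, let $w_j$ be its $z_j$ entry, and let
$$J(w)=1+\max\big(\{0\}\cup\{j\in[T]:w_j\ne0\}\big).$$
Define $\mathcal C(w)$ by subtracting $|w_0|/2$ from entry $J(w)$. If $J(w)>T$, leave $w$ unchanged. Assumption 4.4 holds with $q=1/2$.

By induction on $t$, using Lemma C.1, the gradient in $z_1,\dots,z_T$ vanishes in round $t$ and every client's input has $J=t$. Each client sends $-\nu$ in $z_t$, keeps the residual $+\nu$ there, and sends it in round $t+1$. Every index is thus raised, and Lemma C.2 applies. ∎

## Appendix C. Supporting Lemmas

**Lemma C.1 (Pulse).** *Define*
$$s_1^2=\max\{\tau^2,(1-\beta_2)\alpha_1^2\},\qquad s_2^2=\max\{s_1^2,(1-\beta_2)(\beta_2\alpha_1^2+\alpha_2^2)\},$$
$$\Xi(\alpha_1,\alpha_2)=-\frac{(1-\beta_1)\alpha_1}{s_1}-\frac{|\beta_1\alpha_1+\alpha_2|}{s_2}.$$
*Suppose the averaged messages in one coordinate before round $t$ form an initial segment of $0,\dots,0,\alpha_1,\alpha_2,0,0,\dots$, with $\alpha_1$ in round $t'<t$. If the schedule is nonincreasing, that coordinate of $x_t$ is at least $\eta_{t'}\Xi(\alpha_1,\alpha_2)$.*

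*Moreover, $\Xi$ is a continuous function of $(\alpha_1/\nu,\alpha_2/\nu)$ determined by $\beta_1,\beta_2$, and $\Xi(-\nu,\nu)=2\theta$.*

*Proof.* In round $t'$, the momentum is $(1-\beta_1)\alpha_1$ and the denominator is $s_1$. In round $t'+k$ with $k\ge1$, they are $(1-\beta_1)\beta_1^{k-1}(\beta_1\alpha_1+\alpha_2)$ and $s_2$. Sum the updates, using $\eta_{t'+k}\le\eta_{t'}$ and $\sum_{k\ge1}(1-\beta_1)\beta_1^{k-1}=1$.

The continuity claim holds because $\tau/\nu$ is a positive number depending only on $\beta_2$. At $(-\nu,\nu)$ we have $s_1=\nu\sqrt{1-\beta_2}$ and $s_2=s_1\sqrt{1+\beta_2}$, which gives the value $2\theta$. ∎

**Lemma C.2 (Plateaus).** *Let $\tau\le1/8$. The function (3) is 1-smooth, with $\|\nabla f_0\|\le1/4$ and $f_0(0)-\inf f_0\le3/8$.*

*Consider a run in which, on the coordinates defining $y$, the averaged message always equals the gradient of $f_0$. Call $j$ raised if $z_j\ge\ell_j$ at $x_t$ for all $t_j<t\le T$. If, for every $J$, at least half of the first $J$ indices are raised, then $\|\nabla f_0(x_t)\|\ge\delta$ for all $t\le T$.*

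*Proof.* We have $|\psi'|\le3/2$, and $\psi'$ is 6-Lipschitz. So $\|\nabla U\|^2\le\delta^2+1/64\le1/32$, and $\nabla U$ is $\frac12$-Lipschitz. Also $0\le\Phi'\le1$, $\Phi'$ is 4-Lipschitz and $\inf\Phi=-3/8$. The first claims follow, with smoothness constant at most $4/32+1/2$.

The messages along $y$ have norm at most $\delta\le\tau$. Their denominators therefore equal $\tau$, and $y_{t+1}-y_t\le\eta_t\delta/\tau$. Since $P\le2T/N$, the increase of $\delta y$ during any part of the $P$ rounds starting at $t_j$ is at most
$$\frac{\delta^2P\eta_{t_j}}\tau\le\frac{\ell_j}{24\sqrt N}\le\frac{H_j}2+\frac1{96N}.$$
The last step uses $\ell\min\{\ell,s\}\ge\ell s-s^2/4$ with $s=N^{-1/2}$.

Fix $t$, and let $J$ count the indices with $t_j<t$. The heights $H_j$ are nonincreasing. By summation by parts, the raised indices among the first $J$ carry at least half of $\sum_{j\le J}H_j$. As $\psi\ge0$, it follows that $U(x_t)\ge-1/96$. Hence $\Phi'(U(x_t))=1$, and the derivative along $y$ is $-\delta$. ∎

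**Lemma C.3 (Clock).** *Let $K=1$, let $\mathcal C$ be blockwise, and let all learning rates be positive. Suppose a smooth loss $f$ does not depend on some block. Let $n_t^i(\xi)$ be zero-mean noise vectors that vanish on this block, where $\xi$ has finite support. Put $f^+=f-\tau\arctan s$, with $s=\langle\bar{\mathbf r},x\rangle$ in this block.*

*Then there are $C^1$ sample losses $F_i(x,\xi)$ with mean $f^+$ such that:*

1. *in each round $t\le T$, client $i$ observes $\nabla f^+(x_t)+n_t^i(\xi)$;*
2. *$\|\nabla F_i(x,\xi)-\nabla f^+(x)\|\le\max_t\|n_t^i(\xi)\|$ for all $x$.*

*If the maps $n_t^i$ do not depend on $i$, neither do the losses. The clock term is $\tau$-smooth and $\tau$-Lipschitz, and adds at most $\pi\tau/2$ to the initial gap.*

*Proof.* Run (1) on $f^+$ with the prescribed noise. The clock gradient is a negative multiple of $\bar{\mathbf r}$ of norm at most $\tau$, and it is transmitted exactly. So $s_t$ is deterministic and strictly increasing. The run can visit only finitely many points, and each such point $x'$ belongs to a unique round $t(x')$.

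Choose $\rho>0$ so that the balls of radius $\rho$ around these points are disjoint. Let $\chi(u)=\max\{0,1-u^2\}^2$ and
$$F_i(x,\xi)=f^+(x)+\sum_{x'}\big\langle n^i_{t(x')}(\xi),\,x-x'\big\rangle\,\chi\big(\|x-x'\|/\rho\big).$$
Its mean is $f^+$, and its gradient at each $x'$ is the prescribed one. These losses therefore generate the same run.

Inside a ball, the gradient of the added term is a symmetric matrix applied to the noise vector. With $u=\|x-x'\|/\rho$, the eigenvalues of this matrix are $\chi(u)$ and $\chi(u)+u\chi'(u)=(1-u^2)(1-5u^2)$. Both lie in $[-1,1]$, which proves item 2. The claims about the clock term follow from the standard bounds on $\arctan$ and its derivatives. ∎
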